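# Entity Alignment in Pre-Trained Models: The Computational Price of Unpaired Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Multimodal models are trained on abundant unpaired data and scarce labeled pairs. *How much unpaired data can replace labeled pairs when computation is limited?* We study this question in the hypergraph recovery framework of Chen et al. (2024), where two modalities are relabelings of one weighted hypergraph with $m$ hyperedges. With unlimited computation, about $m$ unpaired samples suffice to align the entities. For hypergraphs of bounded degree and hyperedge size, we show that polynomial-time alignment from $N$ unpaired samples and $\ell$ labeled pairs has the threshold

$$N(\ell+1)=m^{2\pm o(1)}.$$

Above the threshold, we give an algorithm that works for every such hypergraph, with arbitrary weights. Below it, for $\ell\le m^{1-\Omega(1)}$, alignment to any inverse-polynomial error is as hard as Learning With Errors. The hard instances are graphs on which exact isomorphism is easy. Our main tool is a version of Luks's string isomorphism algorithm that tolerates random noise up to the conditionally optimal exponent.

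## 1 Introduction

Pre-Trained Models (PTMs) connect modalities such as vision and language, usually by learning from matched examples. Recent experiments show that separately trained representations can also be aligned without such examples (Schnaus et al., 2026; Syrota et al., 2026). The reason offered is that the modalities describe the same world, so an entity can be recognized by its relations to other entities. This raises a basic question: *what do labeled pairs provide that unpaired data cannot?*

Chen et al. (2024) give a model in which the question is precise. The world is a weighted hypergraph, each modality renames its nodes, and data are random hyperedges. They observe that enough unpaired data reduce alignment to hypergraph isomorphism. They propose that labeled pairs serve to make this computation cheaper, and illustrate the proposal with two examples. Their work leaves open whether pairs are ever necessary, and how many are needed.

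Exact isomorphism alone cannot explain the need for pairs. It takes quasipolynomial time in general (Babai, 2016) and polynomial time for bounded degree (Luks, 1982). However, two hypergraphs estimated from independent samples are not exactly isomorphic. Rounding the weights restores exact isomorphism with about $m^3$ samples, whereas learning the weights takes only about $m$.

We answer two questions about this range.

1. **Necessity.** Can alignment remain hard after both modalities have been learned? Under the Learning With Errors (LWE) assumption, it remains hard up to almost $m^2$ samples.
2. **Exchange rate.** How much do labeled pairs help? They divide the number of samples needed for efficient alignment by $\ell$, and no better exponent is possible.

The contributions are the following.

- We give a polynomial-time algorithm that aligns any bounded hypergraph to error $\epsilon$ from $\ell\le m$ pairs and $m^{2+o(1)}/((\ell+1)\epsilon^6)$ unpaired samples. It needs no randomness, asymmetry, connectivity or range-ratio assumption on the world.
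- We prove a lower bound with the same exponent under LWE. It applies to every polynomial-time combination of pre-training and testing algorithms.
- We solve string isomorphism on $q$ points, for groups with bounded composition factors, under independent noise of size $q^{-1/2-o(1)}$. Direct rounding requires noise below $q^{-1}$.

## 2 Related Work

**Theories of Multimodal Alignment.** The closest work is Chen et al. (2024), whose model we adopt. Goldwasser et al. (2023) give information-theoretic bounds for unsupervised translation, including for random knowledge graphs. Syrota et al. (2026) prove identifiability and consistency for unpaired alignment of metric measure spaces. Lu (2024) and Karchmer (2024) construct prediction tasks that a second modality makes computationally easier. Our subject is the amount of each kind of data that efficient alignment requires.

**Graph Isomorphism.** The algorithms of Luks (1982) and Babai (2016) require exact input. O'Donnell et al. (2014) show that robust isomorphism is hard under Feige's hypothesis when a constant fraction of edges is corrupted. Dahan et al. (2026) give approximation algorithms with additive error quadratic in the number of nodes. In our setting the populations are exactly isomorphic, and sampling is the only source of error. Our reduction builds on the idea of encoding linear equations in graph automorphisms (Cai et al., 1992; Torán, 2004).

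**Combinatorial Statistics.** Seed correspondences are well studied for correlated random graphs (Mossel and Xu, 2020; Fraiman and Nisenzon, 2026), where randomness gives nodes distinctive neighborhoods. Tradeoffs between data and computation are also known for supervised learning (Decatur et al., 1999; Daniely et al., 2013). We obtain matching exponents for worst-case worlds, which may be highly symmetric.

## 3 Preliminary

**Hypergraph.** A weighted hypergraph $\mathcal H=(\mathcal V,\mathcal E,w)$ has $m$ nonempty hyperedges, positive weights summing to one, and no isolated nodes. We extend $w$ by zero outside $\mathcal E$ and write

$$d(\mathcal H,\mathcal H')=\sum_e|w(e)-w'(e)|.$$

The range ratio is the largest weight divided by the smallest. The hypergraph is *$\Delta$-bounded* if every hyperedge has at most $\Delta$ nodes and every node lies in at most $\Delta$ hyperedges.

**Permutation Groups.** Let $\Gamma_\Delta$ be the class of finite groups whose composition factors embed in $\mathrm{Sym}(\Delta)$. It is closed under subgroups and quotients. We use the following results for fixed $\Delta\ge2$.

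- **(G1)** A connected colored graph of maximum degree at most $\Delta$ with a uniquely colored node has its automorphism group in $\Gamma_\Delta$. Generators of this group, and an isomorphism between two such graphs if one exists, are computable in polynomial time (Luks, 1982).
- **(G2)** For a permutation group in $\Gamma_\Delta$, the stabilizer of a coloring is computable in polynomial time. So is an element carrying one coloring to another, if one exists (Luks, 1982).
- **(G3)** A primitive group in $\Gamma_\Delta$ on $k$ points has order at most $k^{c_\Delta}$, for a constant $c_\Delta\ge1$ (Babai et al., 1982).

Groups are given by generators. Orbits and maximal chains of block systems are computable in polynomial time.

**Notation.** Permutations act on vectors and colorings by $(gy)(x)=y(g^{-1}x)$. Unmarked norms and Lipschitz constants are Euclidean. Implicit constants may depend on $\Delta$, and $m$ is sufficiently large.

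## 4 Entity Alignment Framework

We follow the model of Chen et al. (2024), with labeled pairs drawn from the data distribution.

**Abstraction 4.1 (Two Modalities).** The modalities are weighted hypergraphs $\mathcal H_i=(\mathcal V_i,\mathcal E_i,w_i)$, $i=1,2$, with $\mathcal H_2=\phi^*(\mathcal H_1)$ for an unknown bijection $\phi^*$. Nodes represent entities. The learner knows $\mathcal V_1$, $\mathcal V_2$ and $m$.

**Abstraction 4.2 (Data Generation).** The learner receives $N$ samples from $w_1$, $N$ samples from $w_2$, and $\ell$ labeled pairs $(e,\phi^*(e))$ with $e\sim w_1$. All draws are independent.

Symmetries can make $\phi^*$ unidentifiable, so an alignment is judged by the relations it preserves.

**Definition 4.3 ($\epsilon$-Alignment).** A bijection $\phi:\mathcal V_1\to\mathcal V_2$ is an $\epsilon$-alignment if $d(\phi(\mathcal H_1),\mathcal H_2)\le\epsilon$.

Unless stated otherwise, an algorithm must succeed with probability at least $2/3$ on every instance in the class considered.

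## 5 Main Results for Entity Alignment

### 5.1 Identification

We first record what standard arguments give.

**Proposition 5.1 (Baselines).**

1. With unlimited computation, $N=O(m/\epsilon^2)$ and $\ell=0$ suffice for $\epsilon$-alignment.
2. Finding a $1/2$-alignment requires $N+\ell>m/4$, even for $2$-bounded hypergraphs.
3. With $N=O(m^3\log m/\epsilon^2)$ and $\ell=0$, one call to a colored graph isomorphism algorithm suffices.

Statistically, then, the two kinds of data add: at fixed accuracy, the worst case needs order $m$ samples in total, and none need be paired.

### 5.2 Data Efficiency

Under a limit on computation, the two kinds of data multiply.

**Theorem 5.2 (Upper Bound).** Fix $\Delta$. There is a polynomial-time algorithm with the following guarantee. For every $\Delta$-bounded instance, every $0\le\ell\le m$ and every $1/m\le\epsilon\le1$, it finds an $\epsilon$-alignment with probability at least $1-1/m$ if

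$$N\ge\frac{m^2}{(\ell+1)\,\epsilon^6}\exp\!\left(C_\Delta\sqrt{\log m\,\log\log m}\right).$$

The lower bound uses the search version of LWE.

**Assumption 5.3 (LWE).** Let $q=q(n)\ge n^2$ be polynomially bounded and efficiently computable. Let $s\in\mathbb Z_q^n$ be uniform. Consider independent samples $(a_i,\langle a_i,s\rangle+e_i \bmod q)$, with $a_i$ uniform and $e_i$ a rounded centered Gaussian of variance $n$. No randomized polynomial-time algorithm recovers $s$ from such samples with probability at least $1/3$ for all large $n$.

If this fails, worst-case lattice problems with polynomial approximation factors have polynomial-time quantum algorithms (Regev, 2009).

**Theorem 5.4 (Computational Lower Bound).** Suppose that Assumption 5.3 holds. Fix $0\le\lambda<1$ and $0<\gamma\le1$. No polynomial-time algorithm finds an $m^{-\gamma}$-alignment from

$$\ell=\lfloor m^\lambda\rfloor,\qquad N=\lfloor m^{2-\lambda-\gamma}\rfloor.$$

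This holds for graphs of maximum degree at most $15$ and range ratio at most $8$. It holds even if the learner knows $\mathcal H_1$ and $\mathcal E_2$, and each labeled pair reveals $\phi^*$ on its endpoints.

Together the two theorems determine the threshold.

**Corollary 5.5 (Exchange Law).** Fix $\Delta\ge15$ and $0\le\lambda<1$. Let $N=\lfloor m^\alpha\rfloor$ and $\ell=\lfloor m^\lambda\rfloor$. If $\alpha+\lambda>2$, then $m^{-\gamma}$-alignment of $\Delta$-bounded hypergraphs is possible in polynomial time for some $\gamma>0$. If $\alpha+\lambda<2$, then under Assumption 5.3 it is impossible in polynomial time for every $\gamma>0$.

For example, $m^{3/2}$ unpaired samples learn both modalities to error $O(m^{-1/4})$. Efficient alignment still needs $m^{1/2\pm o(1)}$ labeled pairs. This confirms the proposal of Chen et al. (2024) that pairs play a computational role, but identifies a different cause. Exact isomorphism is easy on the hard instances, and the difficulty comes from combining symmetry with sampling noise.

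Both proofs rest on one relation. Resolving a symmetry orbit of size $q$ takes about $q$ samples per hyperedge, and $\ell$ random pairs leave orbits of size at most about $m/\ell$.

## 6 Main Results for Noisy String Isomorphism

The core of Theorem 5.2 is a statement about permutation groups.

**Definition 6.1 (Stable Noise).** A distribution $\nu$ on $\mathbb R^X$ is *$\eta$-stable around $\xi$* if, for independent $y,y'\sim\nu$, each of the following has probability at least $1-m^{-20}$:

- $\|y-\xi\|_\infty\le\eta$;
- $|f(y)-f(y')|\le\eta$, for any one fixed $1$-Lipschitz function $f$.

When $|X|=O(m)$, independent Gaussian noise of standard deviation $c\eta/\sqrt{\log m}$ is an example, for a small constant $c$.

**Theorem 6.2 (Noisy String Isomorphism).** Fix $\Delta$. There is $\Lambda=\exp(O(\sqrt{\log m\log\log m}))$ with the following property. Let $G\in\Gamma_\Delta$ act on a set $X$, with $|X|\le\Delta^2m$ and all orbits of size at most $q$. Let $g^*\in G$ and $\xi\in\mathbb R^X$ be unknown, let $\zeta>0$, and let $\nu$ be $\eta$-stable around $\xi$, where

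$$\eta=\frac{\zeta}{\Lambda\sqrt q}.$$

From $\Lambda$ independent draws of each of $\nu$ and $g^*\nu$, a polynomial-time algorithm computes two colorings $\chi,\chi'$ of $X$. With probability at least $1-m^{-10}$, we have $\chi'=g^*\chi$, and $\xi$ varies by at most $\zeta$ on each class of $\chi$.

By (G2), one then finds $g\in G$ with $\|g\xi-g^*\xi\|_\infty\le\zeta$. Under Assumption 5.3 the exponent $1/2$ of $q$ cannot be lowered, since Appendix A.3 would turn an improvement into an algorithm excluded by Theorem 5.4.

The algorithm looks for a gap among the observed values, because a threshold inside a gap splits both modalities consistently. The raw values may have spacing $1/q$, far below the noise. We therefore climb a hierarchy of blocks of the group. At each level we either find a gap or construct a statistic of the larger blocks.

The quantity we control is $A/\sigma^2$, where $A$ values lie in a separating interval of length $\sigma$. It starts at $O(q/\zeta^2)$ and grows only polylogarithmically per level. The interval therefore stays longer than $\zeta/(m^{o(1)}\sqrt q)$, which exceeds the noise. At the top there is only one block, so a gap must appear on the way.

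## 7 Conclusion and Outlook

For bounded hypergraphs, and under LWE, we determined the exponent of the tradeoff between unpaired data and labeled pairs in efficient alignment. Labeled pairs can be necessary after both modalities have been learned, and about $m^2$ unpaired samples replace them entirely.

Two extensions remain open. The lower bound concerns error $m^{-\gamma}$ for arbitrarily small $\gamma>0$, and we do not prove it for constant error. For unbounded degree, the lower bound still applies, but our upper bound is only the quasipolynomial-time, cubic-sample baseline of Proposition 5.1. The hard worlds are also algebraic constructions, so the lower bound limits general guarantees and does not predict that natural data are hard.

## Appendix A Proof

Auxiliary symbols are local to each subsection. Real arithmetic and sampling use polynomially many bits, and we omit the negligible rounding errors.

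Define the *amplitude* $\xi_i(e)=\sqrt{m\,w_i(e)}$ and the *overlap*

$$\operatorname{ov}(\phi)=\sum_{e\in\mathcal E_1}\min\{w_1(e),w_2(\phi(e))\}.$$

Then $d(\phi(\mathcal H_1),\mathcal H_2)=2-2\operatorname{ov}(\phi)$. Cauchy–Schwarz gives $\sum_e\xi_i(e)\le m$. Hence, if $|\xi_1(e)-\xi_2(\phi(e))|\le\zeta$ on $\mathcal E'\subseteq\mathcal E_1$, then

$$\sum_{e\in\mathcal E'}\min\{w_1(e),w_2(\phi(e))\}\ge w_1(\mathcal E')-2\zeta.\tag{1}$$

For a Poisson or binomial variable $Z$ of mean $\mu$, the Chernoff bound and the inequality $z\ln(z/\mu)-z+\mu\ge(\sqrt z-\sqrt\mu)^2$ give

$$\Pr\big(|\sqrt Z-\sqrt\mu|>u\big)\le2e^{-u^2}.\tag{2}$$

### A.1 Proof of Proposition 5.1

**Part 1.** Each empirical distribution has expected $\ell_1$ error at most $\sqrt{m/N}$. A bijection minimizing the empirical dissimilarity has true dissimilarity at most twice the sum of the two errors. Markov's inequality finishes the proof.

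**Part 2.** Take a perfect matching with equal weights and a uniform $\phi^*$. If $N+\ell\le m/4$, the data reveal at most $m/4$ edges of $\mathcal H_2$. The remaining edges form a uniform perfect matching on at least $3m/2$ nodes. Any output therefore preserves at most $m/4+1$ edges in expectation. A $1/2$-alignment preserves at least $3m/4$, so the success probability is at most $1/3+o(1)$.

**Part 3.** By (2), with probability $1-o(1)$ all empirical amplitudes have error at most $\eta=O(\sqrt{m\log m/N})$. Round them to a common randomly shifted grid of spacing $\zeta=\epsilon/16$, as in replicable estimation (Impagliazzo et al., 2022). Some corresponding hyperedges fall in different cells with probability at most $2m\eta/\zeta\le0.1$.

Otherwise, delete the hyperedges in the cell containing zero and color the others by their cells. The two colored incidence graphs are isomorphic. The deleted weight is at most $4\zeta^2$, and any isomorphism preserves the other amplitudes within $2\zeta$. By (1), its dissimilarity is at most $8\zeta^2+8\zeta\le\epsilon$. ∎

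### A.2 Proof of Theorem 6.2

Set

$$L=\lceil\log_2(\Delta^2m)\rceil+2,\qquad b=c_\Delta L,\qquad k_0=\big\lceil e^{\sqrt{\log m\log\log m}}\big\rceil,\qquad\theta=\frac1{2^{12}bLk_0}.$$

**Block hierarchy.** On each orbit of $G$, compute a maximal chain of block systems from the singletons to the whole orbit. By maximality, the stabilizer of a block acts primitively on its immediate sub-blocks.

Thin the chain greedily. From the current level, jump to the highest level whose blocks are at most $k_0$ times as large. If the very next level already exceeds this factor, move to that level. Two consecutive jumps multiply the size by more than $k_0$, so the number of jumps is at most

$$h=\lceil2L/\log_2k_0\rceil+1.$$

We call the blocks of consecutive levels *children* and *parents*. Each parent either has at most $k_0$ children or, by (G3), has a stabilizer inducing a group of order at most $2^b$ on them.

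This hierarchy stays fixed. The algorithm works with subgroups $H\le G$. On an orbit $\Omega$ of $H$, we use the nonempty intersections of $\Omega$ with the fixed blocks. The group $H$ is transitive on each level. The *local group* of a parent is the group that its stabilizer in $H$ induces on its children. It is transitive, and it is a quotient of a subgroup of the original local group. Thus the same alternative holds.

**Statistics.** A *statistic* on a level is a family of $1$-Lipschitz functions $f_B:\mathbb R^X\to\mathbb R$, indexed by the blocks of the level, such that

$$f_{gB}(gy)=f_B(y)\qquad(g\in H).$$

It is *local* if $f_B$ depends only on coordinates in $B$. A *reading* is the family $(f_B(y))_B$ for a draw $y\sim\nu$ made after $f$ was defined.

The algorithm defines $m^{1+o(1)}$ functions and uses $m^{o(1)}$ draws, counting the draws $y$ underlying the observations $g^*y$. Apply stability to each function conditionally on the earlier draws, and take a union bound. With probability at least $1-m^{-10}$, every draw is within $\eta$ of $\xi$ coordinatewise, and any two readings of a statistic differ by at most $\eta$ in each entry. We work on this event.

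A *window* for a reading is a pair $(J,A)$, where $J$ is a nonempty bounded open interval and $A\ge1$, such that:

- some entry is at most $\inf J$ and some entry is at least $\sup J$;
- at most $A$ entries lie in $J$.

Its *cost* is $A/|J|^2$. A *gap* is an open interval of length greater than $2\eta$ with entries on both sides and none inside.

**Lemma A.1 (Lifting).** Suppose that a reading of a local statistic has a window of cost $\Phi\le\theta^2/\eta^2$. With at most two new draws, one can find in polynomial time either a reading of a statistic with a gap, or a reading of a local statistic on the next level with a window of cost at most $2^{22}b^2L^3\Phi$.

*Proof.* Write $f_C$ for the statistic, $v_C$ for its reading, $(J,A)$ for the window, and $\sigma=|J|$. The hypothesis says that $\eta\sqrt A\le\theta\sigma$. Let $J^\circ$ be the open middle half of $J$.

Suppose that $\psi:\mathbb R\to\mathbb R$ is $1$-Lipschitz and constant on each component of $\mathbb R\setminus J^\circ$. For any other reading $v'$, we have $\psi(v'_C)=\psi(v_C)$ unless $v_C\in J$. Hence

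$$\Big(\sum_C\big(\psi(v'_C)-\psi(v_C)\big)^2\Big)^{1/2}\le\eta\sqrt A\le\theta\sigma.\tag{3}$$

Let $B_0$ be a parent with the fewest children whose values lie in $J$, and let $a_0$ be that number.

**Case 1: $a_0\le k_0$.** Divide $J^\circ$ into $K=2(a_0+1)$ equal open cells. At least $K/2$ cells contain no value of a child of $B_0$; call them *free*. If the middle half of a free cell contains no value at all, it is a gap, since $\sigma/(4K)>2\eta$. Assume otherwise.

Put $\delta=\sigma/(8KL)$. For a free cell $I$, let $I^{(t)}$ be $I$ shortened by $t\delta$ at each end, so $I^{(L)}$ is its middle half. Since $2^L>|X|$, there is $t<L$ such that $I^{(t+1)}$ holds at least half of the values in $I^{(t)}$. Call $I^{(t+1)}$ the *core*, let $n_I\ge1$ be its number of values, and define

$$\psi_I(u)=\min\{\delta,\operatorname{dist}(u,\mathbb R\setminus I^{(t)})\}.$$

This function equals $\delta$ on the core and is nonzero on at most $2n_I$ values.

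For some power of two $n$, at least $K/(2L)$ free cells have $n\le n_I<2n$. Let $M$ be the number of parents with a child's value in $J$. Since $M\le A$ and $Ma_0\le A$, we have $MK\le4A$. Some parent $B_1$ has $r$ children in the cores of these cells, where

$$r\ge\frac{nK}{2LM}.$$

Let $\psi$ be the sum of $\psi_I$ over the at most $r$ cells containing those children. The supports are disjoint, so $\psi$ is $1$-Lipschitz. Define

$$F_B(y)=\Big(\sum_{C\subseteq B}\psi(f_C(y))^2\Big)^{1/2}.$$

The children are disjoint and $f$ is local, so $F$ is a local statistic. On the old draw,

$$F_{B_0}=0,\qquad F_{B_1}\ge\delta\sqrt r,\qquad\sum_BF_B^2\le4nr\delta^2.$$

Read $F$ on a new draw. By (3), each entry changes by at most $\theta\sigma\le\delta/4$. Thus the interval $(\delta\sqrt r/2,\,3\delta\sqrt r/4)$ has entries on both sides. Every entry inside it previously exceeded $\delta\sqrt r/4$, so there are at most $64n$ such entries. The cost is

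$$\frac{2^{10}n}{r\delta^2}\le\frac{2^{17}L^3MK}{\sigma^2}\le2^{19}L^3\Phi.$$

**Case 2: $a_0>k_0$.** Now the local groups have order at most $2^b$. Negating $f$ if necessary, assume that at least half of the children of $B_0$ have values at most the midpoint $t_0$ of $J$. Put

$$\rho=\frac{\sigma}{4L},\qquad t_i=t_0+i\rho,\qquad\omega=\frac{\rho}{48b\sqrt{a_0}}.$$

Let $n_i$ count the children of $B_0$ with values above $t_i$. Some $i<L$ has $n_i\le2n_{i+1}$, since otherwise $n_0\ge2^L-1>|X|$. Set $a=n_i-n_{i+1}\le a_0$.

We first construct a statistic $\tilde f_C$ that depends only on coordinates in the parent of $C$, a reading of it, and an open interval $I$ of length $\omega$. The interval will have entries on both sides and contain no entry of a child of $B_0$.

If $a=0$, take $\tilde f=f$, the reading $v$, and any such $I\subseteq(t_i,t_{i+1})$.

If $a\ge1$, define

$$\psi(u)=\min\{\rho,\max\{0,u-t_i\}\},\qquad z_B(y)=\big(\psi(f_C(y))\big)_{C\subseteq B}.$$

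Let $u^0=(\psi(v_C))_{C\subseteq B_0}$. This vector has at least $a$ entries equal to $0$, at least $a$ equal to $\rho$, and at most $a$ other entries. Each set

$$U_B=\{gu^0:g\in H,\ gB_0=B\}$$

has at most $2^b$ elements. All these sets can be listed in polynomial time by computing the orbit of $(B_0,u^0)$.

We denoise by exponential weighting (Leung and Barron, 2006; McSherry and Talwar, 2007). Set $\beta=8b/(\rho\sqrt a)$. Give $u\in U_B$ probability proportional to $\exp(-\beta\|u-z_B(y)\|)$, and let $\hat u_B(y)$ be the mean. Define

$$\tilde f_C(y)=\frac{\hat u_B(y)_C}{\beta\rho}\qquad(C\subseteq B).$$

Along a unit-speed line in $z_B$, the derivative of a coordinate of $\hat u_B$ is almost everywhere the covariance of a variable in $[0,\rho]$ with one in $[-\beta,\beta]$. Hence $\tilde f_C$ is $1$-Lipschitz. Since $U_{gB}=gU_B$, the family $\tilde f$ is a statistic.

Read it on a new draw, and write $z=z_{B_0}(y)$. The Gibbs variational inequality gives

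$$\mathbb E\|u-z\|\le\min_{u\in U_{B_0}}\|u-z\|+\frac{\ln|U_{B_0}|}{\beta}.$$

By (3), $\|z-u^0\|\le\theta\sigma\le\rho/16$. Therefore

$$\|\hat u_{B_0}-u^0\|\le2\|z-u^0\|+b/\beta\le\rho\sqrt a/4.$$

Fewer than $a$ coordinates move by more than $\rho/3$. Thus $\hat u_{B_0}$ has an entry at most $\rho/3$, an entry at least $2\rho/3$, and fewer than $2a$ entries between these bounds. It avoids a subinterval of $(\rho/3,2\rho/3)$ of length $\rho/(6a)$. After division by $\beta\rho$, this length is at least $\omega$, which gives $I$.

In either subcase, let $\tau$ be the midpoint of $I$ and define the local statistic

$$F_B(y)=\min_{C\subseteq B}|\tilde f_C(y)-\tau|.$$

On the draw used to read $\tilde f$, we have $F_{B_0}\ge\omega/2$. Also $\eta\le\theta\sigma/\sqrt{a_0}\le\omega/16$.

If every $F_B\ge\omega/4$, then $(\tau-\omega/4,\tau+\omega/4)$ is a gap for $\tilde f$. Otherwise, read $F$ on one more draw. Each $\tilde f_C$, and hence each $F_B$, changes by at most $\omega/16$. So $(5\omega/16,7\omega/16)$ has entries on both sides. There are at most $A/a_0$ parents, and the resulting window costs at most

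$$\frac{64A}{a_0\omega^2}\le2^{22}b^2L^2\Phi.\qquad∎$$

We now state the algorithm. It maintains $\chi'=g^*\chi$, starting from constant colorings.

> **Algorithm 1: Refine.** Repeat until every point is frozen.
>
> 1. By (G2), compute the stabilizer $H$ of $\chi$ in $G$, and $g_0\in G$ with $g_0\chi=\chi'$.
> 2. Draw $y\sim\nu$. Freeze each $H$-orbit on which the range of $y$ is at most $\zeta/2$.
> 3. On each unfrozen orbit, start from $f_{\{x\}}(y)=y(x)$ and the window between the extreme values, with $A=q$. Apply Lemma A.1 until a gap appears.
> 4. Mark the blocks whose entries exceed the midpoint of the gap. Take a new draw of $g^*\nu$, apply $g_0^{-1}$, and obtain a second marking by the same statistic and threshold.
> 5. Refine $\chi$ by the $H$-orbits and the first marking. Refine $\chi'$ by the images under $g_0$ of the orbits and the second marking.

All orbits in a round share the same sequence of draws.

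**A gap appears.** The initial window costs at most $4q/\zeta^2$. Choose

$$\Lambda\ge2\theta^{-1}(2^{22}b^2L^3)^{h/2}.$$

Then Lemma A.1 applies at every level. The top level has one block and admits no window, so step 3 returns a gap.

**The colorings agree.** We have $g=g_0^{-1}g^*\in H$, and step 4 observes $gy'$ for a new $y'\sim\nu$. The value $f_{gB}(gy')=f_B(y')$ is within $\eta$ of the first reading at $B$. So the second marking is the image of the first under $g$, and the invariant is preserved. On a frozen orbit, $\xi$ varies by at most $\zeta/2+2\eta\le\zeta$.

**There are few rounds.** Follow one point. In each round that leaves it unfrozen, its orbit shrinks strictly. The orbit size is the product, over levels, of the number of children per parent. Hence one of the point's ancestors loses a child.

The new local group of that ancestor is a quotient of an intransitive, and therefore proper, subgroup of the old one. Its order is at most half of the old order. No other local group along the ancestors grows. There are therefore at most $1+h\max\{b,k_0\log_2k_0\}$ rounds.

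Each round uses $O(h)$ draws. All requirements on $\Lambda$ are thus met by $\exp(O(\sqrt{\log m\log\log m}))$. ∎

### A.3 Proof of Theorem 5.2

We first quantify how labeled pairs break symmetry. Keep $b=O(\log m)$ from Appendix A.2.

**Lemma A.2 (Random Labels).** Let $G\in\Gamma_\Delta$ act on at most $m$ points. Mark each point independently with probability at least $1-e^{-p}$. With probability at least $1-m^{-10}$, the pointwise stabilizer of the marked points has orbits of size at most

$$K=\max\{1,\ b(b+12\ln m)/p\}.$$

*Proof.* On each orbit larger than $K$, fix a maximal chain of block systems and take its lowest level with block size above $K$. A block $B$ on that level has $k\ge2$ children of size at most $K$. Its local group $P$ is primitive, so $|P|\le2^b$.

We use the classical relation between base size and minimal degree. Fixing children one at a time gives a set of at most $b$ children whose pointwise stabilizer in $P$ is trivial. Every nonidentity $\pi\in P$ then moves at least $k/b$ children. Otherwise, by transitivity and averaging, some conjugate of $\pi$ would fix that set pointwise.

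The children moved by $\pi$ contain more than $K/b$ points. They contain no mark with probability at most $e^{-pK/b}\le e^{-b}m^{-12}$. Take a union bound over $B$ and $\pi$. On the resulting event, an element fixing all marks fixes every such $B$ and induces the identity on its children. Each orbit of the stabilizer thus lies in one child. ∎

Set

$$T=\left\lceil\frac{16\ln m}{\epsilon}\right\rceil,\qquad\zeta=\frac{\sqrt\epsilon}{24T},\qquad q=\frac{Cm\log^2m}{(\ell+1)\zeta^2},\qquad\eta=\frac{\zeta}{\Lambda\sqrt q},$$

where $C$ is a sufficiently large constant depending on $\Delta$.

**Slots.** Light hyperedges may be observed in only one modality, so we cannot begin by matching the observed supports. We instead grow matched subgraphs.

Attach $\Delta$ new nodes, called *slots*, to each entity. Represent each hyperedge by a node joined to one slot at each of its entities, using a uniformly random injective assignment at every entity. This *slot graph* has maximum degree at most $\Delta$. Fix an extension of $\phi^*$ to an isomorphism of the two slot graphs. A slot has the amplitude of its hyperedge, or zero if it is empty.

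The learner simulates this assignment by placing only the observed hyperedges. An unobserved hyperedge has all counts zero, just as an empty slot does. We may therefore analyze the algorithm with the full assignment fixed independently of the data.

**Stable observations.** In each modality, form independent batches of size $\mathrm{Poisson}(mt)$, indexed by $[\Delta]\times[\Lambda+1]$, and one further batch. The slot of $e$ at its $j$th entity uses the counts of $e$ in the batches $(j,\cdot)$. Counts are then independent across slots and draws. At amplitude $\xi$, a count $Z$ has law $\mathrm{Poisson}(t\xi^2)$.

Put $R=\sqrt{30\ln m/t}$. By (2), except with probability $m^{-20}$, every count satisfies $|\sqrt{Z/t}-\xi|\le R$. Conditioning on this product event preserves independence. For each count, let the observation be

$$y=\sqrt{Z/t}+\mathcal N(0,4R^2).$$

As in Bardet et al. (2018), its density $p$ satisfies

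$$-(\ln p)''(y)=\frac1{4R^2}-\frac{\operatorname{Var}(\sqrt{Z/t}\mid y)}{16R^4}\ge\frac3{16R^2}.$$

Under a density $e^{-V}$ with $\nabla^2V\succeq\kappa I$, a $1$-Lipschitz function deviates from its mean by more than $u$ with probability at most $2e^{-\kappa u^2/2}$ (Ledoux, 2001). So a suitable $t=O(\log^2m/\eta^2)$ makes the observations on any set of slots $\eta$-stable. Corresponding slots in the two modalities have the same law.

Except with negligible probability, the number of samples used is

$$O(\Delta\Lambda mt)=\frac{m^2\Lambda^3(\log m)^{O(1)}}{(\ell+1)\epsilon^6},$$

as required.

If $\ell\le\log^2m$, ignore the labeled pairs. Otherwise use $\mathrm{Poisson}(\ell/2)$ of them, which exceeds $\ell$ with negligible probability. Hyperedges are then labeled independently, with probabilities $1-e^{-\ell w_1(e)/2}$.

**Growing an alignment.** Let $t_s=5s\zeta$. Run the following algorithm for every $s\in[T]$ and every $(v,v')\in\mathcal V_1\times\mathcal V_2$, reusing the data. Abort a run if a step is impossible or exceeds its time or draw budget.

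> **Algorithm 2: Grow$(s,v,v')$.** Let $S_1,S_2$ consist of the uniquely colored roots $v,v'$ and their slots. These slots are *active*. While there are active slots:
>
> 1. Compute $\operatorname{Aut}(S_1)$ and an isomorphism $S_1\to S_2$. Use the latter to identify the active slots. Run Algorithm 1 on them, and record its two colorings with new color names.
> 2. Take one more observation of these slots in modality 1. Accept a color if some slot of that color has value at least $t_s$.
> 3. In both modalities, add the hyperedges in accepted slots, their entities, and all slots of those entities. Color new nodes by type and iteration. Only the slots of new entities are now active.
> 4. Give each new labeled hyperedge its own color, shared with its partner.
>
> Return an isomorphism $S_1\to S_2$, restricted to entities.

The graphs are connected and rooted, so (G1) applies. Consider a *correct run*, meaning $v'=\phi^*(v)$. We show by induction that $\phi^*$ restricts to a colored isomorphism $S_1\to S_2$, and that the orbits on active slots have size at most $q$. Both statements hold initially.

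Each slot is active only once, so its observations are independent of the earlier steps of the run. Theorem 6.2 therefore applies in step 1, and $\phi^*$ respects all colors and additions. Since $\eta\le\zeta$:

- every accepted slot has amplitude at least $t_s-2\zeta\ge3\zeta$, so its hyperedge has been observed in both modalities;
- every active slot of amplitude at least $t_s+\zeta$ is accepted.

If labels are ignored, the orbit bound holds because $q\ge\Delta^2m$. Otherwise, the labels of the new hyperedges are independent of the run through step 3. Apply Lemma A.2, with $p=\ell\zeta^2/m$, to the action of $\operatorname{Aut}(S_1)$ on these hyperedges. Every new slot belongs to an entity of a new hyperedge. After step 4, its orbit therefore has size at most $\Delta^2K\le q$. This completes the induction.

There are $O(Tm^2)$ iterations in all correct runs. A union bound shows that all of them succeed, together with the preceding sampling events, with probability at least $1-1/m$.

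Let $\mathcal C_s$, for $0\le s\le T$, be the partition of $\mathcal V_1$ into components formed by hyperedges of amplitude at least $t_s+\zeta$. A correct run covers the class of $v$ in $\mathcal C_s$ and all such hyperedges in it. Its output preserves their amplitudes within $\zeta$, because it preserves slot colors.

**Assembling the pieces.** The remaining batch gives estimates $\hat\xi_i$ within $\zeta$ of $\xi_i$. Put $\hat w_i=\hat\xi_i^{\,2}/m$. Then $\|\hat w_i-w_i\|_1\le3\zeta$. The overlap of any partial injection, summed over hyperedges within its domain, is thus estimated within $6\zeta$.

Let $\mathcal P_i^s$ be the components of $\mathcal V_i$ formed by hyperedges with $\hat\xi_i\ge t_s-3\zeta$. Keep the outputs at scale $s$ whose domain lies in one class of $\mathcal P_1^s$ and whose image lies in one class of $\mathcal P_2^s$. Every correct run is kept.

Treat each kept output as an edge between its two classes, weighted by its estimated overlap. Compute a maximum-weight matching, and choose the best scale $s$. The union of the selected maps is injective. Extend it to a bijection $\phi$ and output $\phi$.

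To bound its overlap, we exhibit one good matching. Choose an entity $v_e\in e$ for each hyperedge, draw $e\sim w_1$, and let $Y_s$ be the class of $v_e$ in $\mathcal C_s$. The partitions refine as $s$ grows, and the entropy of $Y_T$ is at most $\ln m$. Hence some $s\in[T]$ has

$$\mathrm H(Y_s\mid Y_{s-1})\le\epsilon/16.$$

A distribution of entropy $u$ has an atom of mass at least $e^{-u}\ge1-u$. Select the most likely $\mathcal C_s$-class inside each $\mathcal C_{s-1}$-class. The selected classes have total probability at least $1-\epsilon/16$. Take one correct run rooted in each.

Since $t_s-4\zeta=t_{s-1}+\zeta$, both $\mathcal P_1^s$ and $(\phi^*)^{-1}(\mathcal P_2^s)$ refine $\mathcal C_{s-1}$. These runs therefore form a matching.

Hyperedges of amplitude below $t_s+\zeta\le6T\zeta$ have total weight at most $(6T\zeta)^2=\epsilon/16$. By (1), this matching has true overlap at least $1-\epsilon/8-2\zeta$. Consequently,

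$$\operatorname{ov}(\phi)\ge1-\epsilon/8-14\zeta\ge1-\epsilon/2,$$

and $\phi$ is an $\epsilon$-alignment. ∎

### A.4 Proof of Theorem 5.4

Suppose that the algorithm exists. We use it to recover an LWE secret.

**Parameters.** Let $c=\lceil\max\{9/\gamma,\,6/(1-\lambda)\}\rceil$ and $D=n^c$. Choose a power $Q_2$ of two and a power $Q_3$ of three with

$$D^{1-\lambda}/n^3\le Q_2^2<4D^{1-\lambda}/n^3,\qquad Q_2\le Q_3<3Q_2.$$

Set $q=Q_2Q_3$ and $R=\lceil100D^\lambda\rceil$. Take $M=\lceil n\log_2q\rceil+n$ LWE samples $(a_i,b_i)$, and set $a_0=0$ and $b_0=0$. Write $|x|_q$ for the distance from $x$ to $q\mathbb Z$.

With probability $1-o(1)$, all LWE errors have magnitude at most $n$, and

$$\text{every nonzero }u\in\mathbb Z_q^n\text{ has }|\langle a_i,u\rangle|_q>q/8\text{ for some }i.\tag{4}$$

Indeed, for $i\ge1$ the value $\langle a_i,u\rangle$ is uniform on a nontrivial subgroup of $\mathbb Z_q$. At most half of such a subgroup lies within $q/8$ of zero. So (4) fails with probability at most $q^n2^{-M}$.

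**The base graph.** Draw $z=(z_0,\dots,z_n)\in\mathbb Z_q^{n+1}$ and $r\in[0,1)$ uniformly and independently. Define

$$X_{i,j}=z_0+\sum_{k=1}^ja_{ik}z_k.$$

We build a base graph in which each node has a *view*, a function of $(z,r)$.

- For $p\in\{2,3\}$, $0\le i\le M$ and $1\le j\le n$, the *gate* $(p,i,j)$ has view $(X_{i,j-1},z_j)\bmod Q_p$.
- For $0\le i\le M$, the *output* $i$ has view $X_{i,n}\bmod q$. It has two pendant neighbors with the same view.

Working separately modulo $Q_2$ and $Q_3$ keeps the number of gate views at $\Theta(q)$ rather than $q^2$.

Join the following nodes by paths, called *wires*, whenever both ends exist.

| Ends of the wire | Shared quantity $U$, modulo $Q_p$ |
|---|---|
| $(p,i,j)$ and $(p,i,j+1)$ | $X_{i,j}$ |
| $(p,i,n)$ and output $i$ | $X_{i,n}$ |
| $(p,i,j)$ and $(p,i+1,j)$ | $z_j$ |
| $(p,i,1)$ and $(p,i+1,1)$ | $z_0$ |

At each end, the view can be rewritten bijectively as $(U,Y)$. At a gate, take $Y=X_{i,j-1}$ if $U=z_j$, and $Y=z_j$ otherwise. At an output, take the other Chinese remainder component. Thus $Y$ is a linear form modulo a prime power $\pi^k\in\{Q_2,Q_3\}$.

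From that end, attach a path of $k$ new nodes with views

$$\big(U,\ Y\bmod\pi^{k-t},\ \lfloor\pi^tr\rfloor\big),\qquad t=1,\dots,k.$$

Complete the wire by joining the last nodes of its two paths. The wire retains $U$ while forgetting $Y$ one digit at a time. Let $T=\Theta(n^2\log^2n)$ be the total number of wire edges, and number them $1,\dots,T$.

**The world graph.** Define a graph $\mathcal K$ with one node for each base node and each possible value of its view. Over each base edge, join two values if they occur together for some $(z,r)$.

Every view is uniform on between $q/3$ and $3q$ values. For gates, this holds because $z_0$ has coefficient one in $X_{i,j-1}$.

Across a wire edge, each value has at most three neighbors, except at the middle edge, where it has at most four. A gate meets at most five wires. An output meets two wires and two pendant edges. So $\mathcal K$ has maximum degree at most $15$ and $\Theta(Tq)$ edges.

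For $\beta\in\mathbb Z_q^{M+1}$, let $\mathcal K_\beta$ have the following unnormalized weights. Edges over the $k$th wire edge have weight $7+k/T$. The two pendant edges at value $x$ of output $i$ have weights

$$2+\cos\frac{2\pi(x-\beta_i)}q,\qquad5+\sin\frac{2\pi(x-\beta_i)}q,$$

where $\pi$ now denotes the usual constant. All weights lie in $[1,8]$. Their sum $Z=\Theta(Tq)$ does not depend on $\beta$.

For $s\in\mathbb Z_q^n$, the translation $z\mapsto z+(0,s)$ permutes the values of every view. It induces an isomorphism

$$\tau_s:\mathcal K_0\to\mathcal K_{As},\qquad(As)_i=\langle a_i,s\rangle.$$

**The ideal instance.** Let $\mathcal H_1$ be $R$ disjoint copies of $\mathcal K_0$. Let $\mathcal H_2$ be the disjoint union of $\mathcal K_{As_1},\dots,\mathcal K_{As_R}$, for independent uniform $s_k$. Divide all weights by $RZ$, and let $\phi^*$ act as $\tau_{s_k}$ on copy $k$. Then

$$m=\Theta(RTq)=\Theta(D\log^2n/n).$$

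For large $n$, this gives $D/n\le m\le D$. In particular, $\ell\le R/100$ and $\epsilon=m^{-\gamma}\le n^{-8}$.

Choose $k^*\in[R]$ uniformly, and identify $s_{k^*}$ with the LWE secret $s$. In this ideal experiment, $k^*$ is independent of the instance, the data and the output $\phi$. By Markov's inequality, with probability at least $\frac23\cdot\frac9{10}$,

$$\sum_{e\text{ in copy }k^*\text{ of }\mathcal H_2}RZ\,\big|w_2(e)-w_1(\phi^{-1}(e))\big|\le10\epsilon Z\le\frac q{20T}.\tag{5}$$

**Decoding.** Suppose that (4) and (5) hold. Call an edge *bad* if its term in (5) is at least $1/(2T)$. There are at most $q/10$ bad edges.

Draw $(z,r)$ uniformly. Its views select a copy of the base graph inside copy $k^*$. Any given edge is selected with probability at most $3/q$. So with probability at least $0.7$, no selected edge is bad.

In that case, $\phi^{-1}$ maps each selected wire edge to an edge over the same base edge, because its weight identifies that base edge. Every nonpendant base node is the unique common endpoint of two wire edges. Its selected node is therefore mapped to a node over the same base node.

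Adjacent values along a wire share $U$. The image values at the gates consequently determine, by the Chinese remainder theorem, a vector $z'\in\mathbb Z_q^{n+1}$ such that the image at output $i$ is $X_{i,n}(z')$. We compute $z'$ by reading the gates $(p,0,j)$.

The two kinds of pendant edges have separated weight ranges, so each is mapped to its own kind. Thus the phases

$$\frac{2\pi\big(X_{i,n}(z)-\langle a_i,s\rangle\big)}q\qquad\text{and}\qquad\frac{2\pi X_{i,n}(z')}q$$

have sines and cosines within $1/(2T)$ of each other. Write $z-z'=(u_0,u)$. A phase difference $2\pi x/q$ gives a chord of length at least $4|x|_q/q$, so

$$|u_0+\langle a_i,u-s\rangle|_q\le\frac q{4T}\qquad(0\le i\le M).$$

Subtracting the case $i=0$ gives $|\langle a_i,u-s\rangle|_q\le q/(2T)\le q/8$ for every $i$. By (4), $u=s$. The ideal experiment therefore recovers $s$ with probability at least $0.42-o(1)$.

**Simulation.** The reduction chooses $k^*$ and all $s_k$ with $k\ne k^*$. It knows $\mathcal H_1$ and $\mathcal E_2$. It generates the labeled pairs exactly, including their endpoint correspondences, unless one falls in copy $k^*$. This happens with probability at most $\ell/R\le0.01$, and the reduction then aborts.

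To sample modality 2, it uses $\mathcal K_b$ in place of the unknown $\mathcal K_{As}$. Call the resulting distribution $\tilde w_2$. Only one copy changes, and each unnormalized weight in it changes by at most $2\pi n/q$. Since all unnormalized weights are at least one,

$$\chi^2(\tilde w_2\,\|\,w_2)\le\frac{(2\pi n/q)^2}{R}.$$

It follows that

$$\mathrm{KL}\big(\tilde w_2^{\otimes N}\,\|\,w_2^{\otimes N}\big)\le\frac{4\pi^2n^2N}{Rq^2}=O(n^8D^{-\gamma})=o(1).$$

By Pinsker's inequality, the substitution changes the success probability by $o(1)$. The reduction runs in polynomial time and recovers $s$ with probability at least $0.41-o(1)>1/3$. This contradicts Assumption 5.3. ∎
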